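# Memory Retrieval beyond the Critical Capacity in Extremely Diluted Balanced Networks

Claude

*Autonomous unpublished manuscript*

## Introduction

Since the 1980s, attractor neural networks have been compared through their *critical capacity* $\alpha_c$. This is the number of patterns per connection above which the overlap between the neural state and a memory relaxes to zero [2, 3]. Ventura [1] extended this description to a single inhibitory population that is balanced, extremely diluted, and has lognormal synaptic efficacies. For unbiased patterns, infinite gain and the efficacies simulated there, the mean field equations of [1] give $\alpha_c\simeq0.12$.

The aim of this work is to find how far that capacity can be raised. We keep the neurons, the random graph and the limiting distribution of the efficacies. We let the Hebbian term couple different patterns through a low-rank matrix, and we normalize the mean efficacy onto each neuron. The critical capacity then disappears. Retrieval becomes partial, but it survives at arbitrarily large load, with an overlap of the best possible order.

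All the results concern the limit used in [1]: the number $N$ of neurons goes to infinity first, at fixed time and fixed mean connectivity $C$. The estimates are uniform in time. We take $C$ large, a fixed coding level $f\le1/2$, and mean activity $f$. The load is $\alpha=P/C$, where $P$ is the number of patterns.

Chapter 1 reviews the closest earlier work and explains the idea of the construction.

Chapter 2 introduces the model and derives its mean field equations, with error bounds, for all the overlaps at once.

Chapter 3 contains the three main results.

- **Retrieval (Theorem 1).** For every load between a constant and $C^{1/7}$, each pattern is retrieved from a noisy copy with overlap as small as $C^{-1/10}$. The overlap is eventually at least $\Gamma_\beta/\sqrt\alpha-O(1/\alpha)$, with an explicit $\Gamma_\beta>0$ depending on the gain $\beta$. The overlap with any other pattern is smaller by a factor $O(C^{-1/5})$.
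- **The optimal constant (Theorem 2).** For binary neurons and the same loads, $\Gamma_\infty$ is optimal among all bilinear Hebbian terms that weigh the patterns equally and keep the fields of order one.
- **The optimal order (Theorem 3).** No local learning rule, with bounded efficacies of either sign, sustains a mean overlap of order larger than $\alpha^{-1/2}$.

## Chapter 1. From the Critical Capacity to Partial Retrieval

### 1.1 The Capacity of Diluted Networks

Derrida, Gardner and Zippelius (DGZ) [3] solved the Hopfield model on an extremely diluted directed graph and found $\alpha_c=2/\pi$. Later studies optimized the couplings on such graphs and allowed retrieval with errors [5, 6]. For unbiased patterns, the largest capacity they reach is Gardner's value $2$ [4]. Memory storage in the inhibitory synapses of a balanced network [7] was studied by Mongillo, Rumpel and Loewenstein [8], and then in [1].

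The analyses in [1, 3, 5, 6] follow a single overlap and treat the retrieval errors as unrelated to the other patterns. In our network the errors are built from the other patterns, so those bounds do not apply. Gardner's bound itself concerns exact storage and is not violated.

### 1.2 Networks without a Memory Cliff

Forgetful rules [9] avoid the loss of all memories by discarding the old ones. Partial recall of *every* pattern was obtained by Sharma, Chandra and Fiete [10], whose work is the closest to ours. Their MESH network has an information per pattern that decreases like $1/P$, up to exponentially many patterns. It uses three layers, two of which form a predefined scaffold of attractors. They observe that the standard single-population models lose their memories beyond capacity.

We cover a shorter range of $P$, but need no scaffold, no hidden neurons and no designed wiring. We also prove matching upper bounds.

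### 1.3 Towards Partial Retrieval in a Single Population

The usual Hebbian term spreads a fixed synaptic variance over $P$ directions, so the gain along each of them is of order $\sqrt{C/P}$. We concentrate it on a subspace of dimension $K\propto C$, where the gain no longer depends on $P$.

For Gaussian patterns this would produce a continuous attractor, as in low-rank networks [11]. Binary patterns break the rotational symmetry and stabilize $P$ directions in the subspace, although $P\gg K$. A similar mechanism drives the tensor power method in the overcomplete regime [12]. Hebbian terms that couple different patterns were used in [13] to model correlations between attractors.

## Chapter 2. Study of a Balanced Network with a Hebbian Kernel

### 2.1 Description of the Model

We consider $N$ inhibitory neurons with activities $r_i\in[0,1]$ and local fields

$$h_i=\sqrt C\,h_{ext}-\frac1{\sqrt C}\sum_j c_{ij}w_{ij}r_j .\tag{1}$$

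The ingredients are the following.

- The *dilution variables* $c_{ij}$, $i\ne j$, are independent and equal to $1$ with probability $C/N$. Otherwise they are zero, as is $c_{ii}$.
- The *patterns* have independent entries $\xi_i^\mu\in\{0,1\}$ of mean $f\le1/2$. We set $x_i^\mu=(\xi_i^\mu-f)/\sqrt{f(1-f)}$ and $x_i=(x_i^\mu)_{\mu\le P}$.
- The *external input* is $h_{ext}=f$.
- The *transduction function* is $\phi(h)=1/(1+e^{-\beta(h-\theta)})$, with $\beta>0$.
- The *synaptic efficacies* are defined by a $P\times P$ *kernel* $Q$ and a parameter $\sigma>0$:

$$z_{ij}=-x_i\cdot Qx_j,\qquad w_{ij}=\frac{e^{\sigma z_{ij}}}{\mathbb E[e^{\sigma z_{ij}}\mid x_i]} .\tag{2}$$

The model of [1] has $Q=I/\sqrt P$, with the denominator replaced by its limit $e^{\sigma^2/2}$. We keep the exact denominator because (1) amplifies errors in the mean efficacy by $\sqrt C$.

A kernel is *admissible*, with constant $\Lambda$, if every row has Euclidean norm $P^{-1/2}$ and the operator norm satisfies $\|Q\|\le\Lambda C^{-1/2}$. The first condition gives the patterns equal weight and $z_{ij}$ unit variance. The second keeps the fields of order one.

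We treat two dynamics together.

- *Rate neurons* obey $\dot r_i=-r_i+\phi(h_i)$, with $\beta<\infty$. Their fields satisfy the equation of motion of [1].
- *Binary neurons* have $r_i\in\{0,1\}$. At the rings of independent Poisson clocks of rate one, $r_i$ is set to $1$ with probability $\phi(h_i)$ and to $0$ otherwise. Here we also allow $\beta=\infty$, meaning $\phi(h)=\mathbf 1\{h>\theta\}$.

The pairs $(x_i,r_i(0))$ are i.i.d. and independent of the graph, with $\mathbb E\,r_i(0)=f$. The *overlaps* are

$$m_\mu(t)=\frac1N\sum_i\frac{\xi_i^\mu-f}{f(1-f)}\,r_i(t).$$

Throughout, $\delta=C^{-1/2}$ and $\varepsilon=\alpha^{-1/2}$. The letters $L,\ell$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ depend only on $f,\sigma,\beta,\theta,\Lambda$, and $C$ is large in terms of these parameters. We write $O_n(\cdot)$ for an error bounded in $L^n$. Norms $|\cdot|$ of vectors and tensors are Euclidean.

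### 2.2 The Extreme Dilution Limit

A learning rule is *local* if the efficacies onto $i$ and its threshold are bounded functions of $x_i$ and of the vectors $x_j$ of its presynaptic neurons. These functions may depend on $C$ and $P$, but not on $N$ or on the labels of the neurons. Rule (2) is local, and so is perceptron learning with bounded weights.

**Lemma 1.** *Fix a local rule and $C,P,t$. As $N\to\infty$, $m_\mu(t)$ converges in probability to $\mathbb E[x^\mu r(t)]/\sqrt{f(1-f)}$. Here $(x,r)$ belongs to the root of the same network, built on a random tree in which each neuron has a Poisson$(C)$ number of inputs.*

*Proof.* For fixed $d$, the ancestors up to depth $d+1$ of two given neurons can be coupled to two independent such trees, with probability tending to one. Let $n_d$ be the number of ancestors at depth $d$, so that $\mathbb En_d=C^d$.

For rate neurons, iterating the Lipschitz bound shows that deeper neurons change $r(t)$ by at most $n_d(L't)^d/d!$, with $L'$ independent of $N$ and $d$. For binary neurons, a change requires $d$ successive rings along a path, which has probability at most $n_dt^d/d!$. Both bounds vanish in mean as $d\to\infty$. This defines the dynamics on the tree and gives the convergence of the first two moments of $m_\mu(t)$. ∎

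From now on $m_\mu$ denotes this limit, and $M=\mathbb E[xr]=\sqrt{f(1-f)}\,m$. Bessel's inequality gives $|M|\le1/2$. The subtrees feeding the root are i.i.d. and independent of its vector $x$. For both dynamics and any function $\chi$,

$$\frac{d}{dt}\mathbb E[\chi(x)r]=\mathbb E[\chi(x)(\phi(h)-r)].\tag{3}$$

### 2.3 The Statistics of the Synaptic Efficacies

Let $Q$ be admissible. Let $x'$ be an independent copy of $x$, and write $\mathbb E_x$ and $\mathbb E'$ for the averages over $x$ and $x'$. Put

$$y=-\sigma Q^{\mathsf T}x,\qquad Z(y)=\mathbb E'e^{y\cdot x'}\ge1,\qquad w=\frac{e^{y\cdot x'}}{Z(y)},\qquad \tilde w(x')=\mathbb E_xw .$$

**Lemma 2.** *For fixed real $a$ and $n\ge1$, we have $Z(ay)=e^{a^2\sigma^2/2}+O_n(\delta)$, with a constant that also depends on $a,n$. Moreover $\tilde w=1+O_2(\delta)$.*

In particular the efficacies are asymptotically lognormal with mean one, as in [1].

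*Proof.* The cumulant generating function of $x^\nu$ at a point $\varkappa$ is $\varkappa^2/2+O(|\varkappa|^3)$, and is at most $L\varkappa^2$. Hence

$$\ln Z(ay)=\tfrac12a^2|y|^2+O\Big(\sum_\nu|y_\nu|^3\Big),\qquad \ln Z(ay)\le L|y|^2 .$$

The quadratic form $|y|^2$ has mean $\sigma^2$. Its matrix has Frobenius norm $O(\delta)$ and operator norm $O(\delta^2)$. The Hanson–Wright inequality [14] then gives

$$\mathbb P\big(\big||y|^2-\sigma^2\big|>\varkappa\big)\le2\exp\big(-\ell\,\delta^{-2}\min(\varkappa,\varkappa^2)\big).$$

So $|y|^2=\sigma^2+O_n(\delta)$, and each fixed exponential moment of $|y|^2$ is bounded for large $C$. Since $\|y_\nu\|_{3n}\le L|Qe_\nu|$ and $\sum_\nu|Qe_\nu|^3\le\|Q\|$, we also have $\sum_\nu|y_\nu|^3=O_n(\delta)$. Hölder's inequality proves the first claim.

This argument uses only the Frobenius and operator norms of $Q$, so it also applies to $Q^{\mathsf T}$. By Cauchy–Schwarz, replacing $1/Z(y)$ by $e^{-\sigma^2/2}$ changes $\tilde w$ by $O_2(\delta)$. What remains is $e^{-\sigma^2/2}Z(-\sigma Qx')=1+O_2(\delta)$. ∎

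Because of the factor $\sqrt C$ in (1), we need the mean input to precision $\delta^2$, uniformly over the states of the network.

**Lemma 3.** *For any function $\psi(x')$ with values in $[0,1]$, let $g(y)=\mathbb E'[w\psi]$. Then*

$$g(y)=\mathbb E'\psi+O_2(\delta),\qquad g(y)=\mathbb E'[\tilde w\psi]+y\cdot\mathbb E'[x'\psi]+O_2(\delta^2).$$

*Proof.* As a function on $\mathbb R^P$, $g$ is the mean of $\psi$ under a product $\prod_\nu\pi_{y_\nu}$ of tilted two-point laws. For $1\le n\le4$, the ratio $\partial_\varkappa^n\pi_\varkappa/\pi_\varkappa$ is bounded uniformly in $\varkappa$ and has mean zero under $\pi_\varkappa$. It is therefore a bounded multiple of the standardized coordinate.

So each partial derivative of $g$ of order at most four is a bounded multiple of a Fourier coefficient of $\psi$ under the tilted law. The coefficient is the one indexed by the set of differentiated coordinates, and each set occurs a bounded number of times. Parseval's identity gives $|\nabla^ng|\le L$ everywhere, for $1\le n\le4$.

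Now let $H$ be a vector-valued function with $|\nabla^2H|,|\nabla^3H|\le L$. Resampling $x^\nu$ moves $y$ by a bounded multiple of $q_\nu=Q^{\mathsf T}e_\nu$. The Efron–Stein inequality and Taylor's formula give

$$\begin{aligned}\operatorname{Var}H(y)&\le L\sum_\nu\mathbb E\big(|\nabla H\,q_\nu|^2+|\nabla^2H[q_\nu,q_\nu]|^2+|q_\nu|^6\big)\\&\le L\|Q\|^2\,\mathbb E|\nabla H|^2+L\|Q\|^4\le L\delta^2\,\mathbb E|\nabla H|^2+L\delta^4 .\end{aligned}\tag{4}$$

Take $H=g$. Since $\mathbb Eg=\mathbb E'[\tilde w\psi]=\mathbb E'\psi+O(\delta)$, the first claim follows.

Take $H=\nabla g$. This gives $\mathbb E|\nabla g-G|^2\le L\delta^2$, where $G=\mathbb E\nabla g$. Applying (4) to $H=g-G\cdot y$ now yields

$$g=\mathbb E'[\tilde w\psi]+G\cdot y+O_2(\delta^2).$$

It remains to identify $G$. Write $\bar\psi=\mathbb E'\psi$. From $\nabla g=\mathbb E'[w\,x'(\psi-g)]$ we get $G=\mathbb E'[x'\chi]$, where

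$$\chi=\tilde w(\psi-\bar\psi)-\mathbb E_x[w(g-\bar\psi)]=\psi-\bar\psi+O_2(\delta).$$

The last step uses Lemma 2, the first claim and Cauchy–Schwarz. By Bessel's inequality, $|G-\mathbb E'[x'\psi]|\le L\delta$. Since $\|v\cdot y\|_2=\sigma|Qv|\le L\delta|v|$ for every vector $v$, the second claim follows. ∎

### 2.4 Mean Field Equations

Let $\eta$ be a standard Gaussian variable. Define

$$\Phi_\tau(b)=\mathbb E\,\phi(b+\tau\eta),\qquad \Phi_\tau(b_\tau)=f,\qquad \gamma(\tau)=\Phi_\tau'(b_\tau).$$

The function $\Phi'_\tau$ is the density of $Y+\tau\eta$, where $Y$ has distribution function $\phi$. It is symmetric about $\theta$, and it satisfies $(\ln\Phi_\tau')''<0$. For $\beta=\infty$ this is clear. For finite $\beta$,

$$(\ln\Phi_\tau')''(b)=\tau^{-4}\operatorname{Var}(Y\mid Y+\tau\eta=b)-\tau^{-2}.$$

The conditional density is $e^{-V}$ with $V''>\tau^{-2}$, so the Brascamp–Lieb bound $\operatorname{Var}\le\mathbb E[1/V'']$ [15] gives the sign.

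Using $\partial_\tau\Phi_\tau=\tau\Phi_\tau''$, we conclude that

$$\gamma'(\tau)=\tau\gamma(\tau)\,(\ln\Phi_\tau')''(b_\tau)<0,\qquad \begin{cases}\Phi_\tau''(b_\tau)>0&\text{if }f<1/2,\\ \Phi_\tau'''(b_\tau)<0&\text{if }f=1/2.\end{cases}\tag{5}$$

Set $p=2$ if $f<1/2$ and $p=3$ if $f=1/2$.

**Proposition 4.** *Let $Q$ be admissible and $1\le\alpha\le C^{1/2}$. Put*

$$u=\sigma\sqrt C\,QM,\qquad s^2=e^{\sigma^2}\mathbb Er^2,\qquad\tau^2=s^2+|u|^2 .$$

*At all times, $\mathbb Er=f+O(\delta)$, $|u_\nu|\le\sigma\varepsilon|M|$ and $f/2\le\tau\le L$. For all $t\ge t_0=C^{-1/3}$,*

$$\dot M=-M+Du+(B_\nu u_\nu^p)_{\nu\le P}+O(\delta),\qquad D=\gamma(\tau)+O(\varepsilon),\tag{6}$$

*where the vector error is measured in Euclidean norm and $|B_\nu|\le L$. If $\alpha$ exceeds a suitable constant, then $B_\nu\ge\ell$.*

*Proof.* Admissibility gives the bound on $u_\nu$. Together with (3), it also gives $|u|,|\dot u|\le L$.

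*The local field.* Suppose that $\mathbb Er\ge f/2$, so that $s\ge f/2$, and let $b=\sqrt C(f-\mathbb E[\tilde wr])$. Given $x$, the sum in (1) is compound Poisson. Let $r'$ be the activity of an input neuron with vector $x'$.

By Lemma 3 with $\psi=\mathbb E[r'\mid x']$, the conditional mean of $h$ is $b+u\cdot x+O_2(\delta)$. Its conditional variance is

$$\mathcal V=\mathbb E'[w^2r'^2]=\frac{Z(2y)}{Z(y)^2}\cdot\frac{\mathbb E'[e^{2y\cdot x'}r'^2]}{Z(2y)}=s^2+O_2(\delta).$$

Here we used Lemma 2, and Lemma 3 with $2\sigma$ in place of $\sigma$.

By the Berry–Esseen bound for Poisson sums [16], the conditional law of $h$ is within Kolmogorov distance $L\delta\,\mathbb E'[w^3]/\mathcal V^{3/2}$ of the Gaussian with these two moments. We use this where $\mathcal V\ge s^2/2$. Elsewhere we use $1\le L|\mathcal V-s^2|$. Since $\phi$ is monotone with values in $[0,1]$, we obtain

$$\mathbb E[\phi(h)\mid x]=\Phi_s(b+u\cdot x)+O_2(\delta).\tag{7}$$

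*The balance condition.* By Lemma 2, $|b(0)|\le L$ and $|\mathbb Er-f|\le\delta(L+|b|)$. Let $\mathcal A=\mathbb E\Phi_s(b+u\cdot x)$. Equations (3) and (7) give

$$\dot b=-b+\sqrt C\,(f-\mathcal A)+O(1).$$

The variance of $u\cdot x+s\eta$ is bounded. So there is a constant $b_1>|b(0)|$ such that $\mathcal A\ge3/4$ when $b=b_1$, and $\mathcal A\le f/2$ when $b=-b_1$. Thus $b$ cannot leave $[-b_1,b_1]$. It follows that $\mathbb Er=f+O(\delta)$ at all times, which justifies the supposition above.

In this range, $D:=\mathbb E\Phi_s'(b+u\cdot x)\ge\ell$. Since $\dot u$ and $\dot s$ are bounded,

$$\dot{\mathcal A}=D\dot b+O(1)=-\sqrt C\,D\,(\mathcal A-f)+O(1).$$

Hence $\mathcal A=f+O(\delta)$ for $t\ge t_0$.

*The overlaps.* Let $D_n=\mathbb E\Phi_s^{(n)}(b+u\cdot x)$, so that $D_0=\mathcal A$ and $D_1=D$. Replace the $x^\nu$ by Gaussians one at a time. The total error is $O(\sum_\nu|u_\nu|^3)=O(\varepsilon)$, so $D_n=\Phi_\tau^{(n)}(b)+O(\varepsilon)$ for $n\le3$. The case $n=0$ gives $b=b_\tau+O(\varepsilon)$. Therefore $D_n=\Phi_\tau^{(n)}(b_\tau)+O(\varepsilon)$.

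Let $\kappa_3,\kappa_4$ be the cumulants of $x^\nu$. For any smooth $F$,

$$\mathbb E[x^\nu F(x^\nu)]=\mathbb EF'+\tfrac{\kappa_3}2\mathbb EF''+\tfrac{\kappa_4}6\mathbb EF'''+O(\sup|F''''|),$$

because the formula is exact for cubic polynomials. Thus

$$\mathbb E[x^\nu\Phi_s(b+u\cdot x)]=Du_\nu+\tfrac{\kappa_3}2D_2u_\nu^2+\tfrac{\kappa_4}6D_3u_\nu^3+O(u_\nu^4).$$

We have $\kappa_3>0$ for $f<1/2$, whereas $\kappa_3=0$ and $\kappa_4=-2$ for $f=1/2$. By (5), the right-hand side is $Du_\nu+B_\nu u_\nu^p$ with the stated bounds. Finally, by Bessel's inequality, the error in (7) contributes a vector of norm $O(\delta)$ to (3). ∎

For the kernel $Q=I/\sqrt P$ we have $|u|=\sigma\varepsilon|M|$. At large load, (6) then forces $\limsup_{t\to\infty}|M|\le L\delta$. This is the loss of all memories predicted in [1].

## Chapter 3. A Theory of Retrieval beyond the Critical Capacity

### 3.1 Description of the Low-Rank Model

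Define

$$s_*^2=fe^{\sigma^2},\qquad k=\sigma^2\gamma(\sqrt2s_*)^2,\qquad\Gamma_\beta=\frac{k\,s_*}{\sigma\sqrt{f(1-f)}} .\tag{8}$$

Let $K$ be the largest even integer not exceeding $kC$. Assume $2k\le\alpha\le C^{1/7}$ and put $\rho=K/P$.

We choose a set $S$ of $K/2$ frequencies in $\{1,\dots,\lfloor(P-1)/2\rfloor\}$ and set

$$\Pi_{\mu\nu}=\frac2P\sum_{n\in S}\cos\frac{2\pi n(\mu-\nu)}P,\qquad Q=\frac{\Pi}{\sqrt K}.\tag{9}$$

The matrix $\Pi$ is an orthogonal projection of rank $K$ with diagonal entries $\rho$. Hence $Q$ is admissible with $\Lambda=2/\sqrt k$. The kernel is independent of the patterns and depends only on the lag $\mu-\nu$.

We take $S$ such that

$$|\Pi_{\mu\nu}|\le\rho\zeta\quad(\mu\ne\nu),\qquad\zeta=4\sqrt{(\ln P)/K}.\tag{10}$$

A uniformly random $S$ has this property with high probability, as is standard for harmonic frames. Indeed, at a nonzero lag the sum of the cosines over all available frequencies has modulus at most one. By Hoeffding's inequality for sampling without replacement, the average over $S$ deviates from its mean by more than $3\sqrt{(\ln P)/K}$ with probability at most $2P^{-9/4}$. A union bound over the lags gives (10).

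### 3.2 Retrieval and Stability

**Theorem 1.** *Fix $0<f\le1/2$, $\sigma$, $\beta$ and $\theta$. There are positive constants $\alpha_0,C_0,\ell_0,L$ such that the following holds for rate and binary neurons with the kernel (9)–(10), whenever $C\ge C_0$ and $\alpha_0\le\alpha\le C^{1/7}$. If, for some $\mu$,*

$$m_\mu(0)\ge C^{-1/10},\qquad\Big(\sum_{\nu\ne\mu}m_\nu(0)^2\Big)^{1/2}\le\ell_0\,\alpha^{-3/2}\,m_\mu(0),$$

*then the limiting overlaps of Lemma 1 satisfy*

$$\liminf_{t\to\infty}m_\mu(t)\ge\frac{\Gamma_\beta}{\sqrt\alpha}-\frac L\alpha>0,\qquad\limsup_{t\to\infty}\max_{\nu\ne\mu}|m_\nu(t)|\le\frac{L\,C^{-1/5}}{\sqrt\alpha}.$$

The hypothesis holds, for example, if each neuron copies $\xi_i^\mu$ with probability $C^{-1/10}$ and otherwise starts from an independent bit of mean $f$. Loads below $\alpha_0$ can be handled by adding dummy patterns.

*Proof.* Take $\mu=1$. Let $\lambda=\sigma\sqrt{C/K}$, so that $u=\lambda\Pi M$. Let $v=\Pi e_1/\sqrt\rho$, which is a unit vector. Decompose

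$$u=av+u_\perp,\qquad u_\perp\perp v,\qquad T=|u_\perp|/a .$$

We will show that the amplitude $a$ grows to order one and that $T$, the tangent of the angle between $u$ and $v$, becomes small.

*Step 1: the equations for $a$ and $T$.* Since $u$ and $u_\perp$ lie in the range of $\Pi$, we have $u_1=\sqrt\rho\,a$. For $\nu\ne1$,

$$|v_\nu|\le\sqrt\rho\,\zeta,\qquad|(u_\perp)_\nu|\le\sqrt\rho\,aT .\tag{11}$$

Suppose that $a>0$ and $T\le1$, and put $\omega=(\sqrt\rho\,a)^{p-1}$. Then $\omega\le L\varepsilon$, and (11) gives

$$\Big(\sum_{\nu\ne1}u_\nu^{2p}\Big)^{1/2}\le La\omega(\zeta^{p-1}+T^p)\le La\omega(\zeta+T^2).$$

Apply $\lambda\Pi$ to (6) and separate the term $\nu=1$. For $t\ge t_0$ this gives

$$\dot u=(\lambda D-1)u+\lambda B_1\rho\,\omega\,av+E,\qquad|E|\le La\omega(\zeta+T^2)+L\delta .$$

The first term does not change the direction of $u$, and the second turns it towards $v$. Consequently

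$$\frac{\dot a}a=\lambda D-1+O\Big(\varepsilon+\frac\delta a\Big),\qquad\dot T\le\omega\big(-\ell_1\rho T+L_1T^2+L_1\zeta\big)+\frac{L\delta}a,\tag{12}$$

with fixed constants $\ell_1\le L_1$.

Set $T_1=\ell_1\rho/(4L_1)$ and $T_0=C^{-1/5}$. We have $\rho\asymp\varepsilon^2\ge C^{-1/7}$, so as $C\to\infty$,

$$T_0=o(\rho),\qquad\zeta=o(\rho T_0),\qquad\delta=o(\rho^2T_0).\tag{13}$$

Hence

$$\dot T\le-\ell\,\omega\rho T+L\delta/a\qquad\text{when }T_0\le T\le T_1 .\tag{14}$$

*Step 2: the initial condition.* The hypothesis gives

$$a(0)\ge\lambda(\sqrt\rho-\ell_0\varepsilon^3)M_1(0),\qquad|u_\perp(0)|\le\lambda\ell_0\varepsilon^3M_1(0).$$

For $\ell_0$ small enough, we therefore have $T(0)\le T_1/4$ and $a(0)\ge2a_0$, where $a_0=\ell\varepsilon C^{-1/10}$.

Now $a_0\rho\ge\ell C^{-11/35}$, so both $t_0$ and $\delta$ are $o(a_0\rho)$. Since $|\dot u|\le L$, it follows that $a(t_0)\ge a_0$ and $T(t_0)\le T_1/2$.

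*Step 3: growth of the amplitude.* Suppose that $T\le T_1$ and $a_0\le a\le s_*$. Since $\mathbb Er^2\le\mathbb Er=f+O(\delta)$, we have $\tau^2\le s_*^2+a^2+L\varepsilon$.

The choice of $K$ ensures $\lambda\gamma(\sqrt2s_*)\ge1$. By (5), $-L\le\gamma'\le-\ell$ on the relevant compact interval. The first equation of (12) thus gives

$$\dot a/a\ge\ell(s_*-a)-L\varepsilon .\tag{15}$$

For $\alpha_0$ large, this implies $\dot a\ge\ell a$ as long as $a\le s_*/2$.

During this phase, $\int(\delta/a)\,dt\le L\delta/a_0=o(\rho)$. By (14), $T$ stays below $T_1/2+o(\rho)<T_1$. So $a$ reaches $s_*/2$ in finite time, with $T<T_1$.

*Step 4: contraction of the angle.* From then on, (15) keeps $a\ge s_*/2$ as long as $T\le T_1$. Hence $\omega\ge\ell\rho$. Equations (13) and (14) give

$$\dot T\le-\ell\rho^2T\qquad\text{when }T_0\le T\le T_1 .$$

Therefore $T$ never reaches $T_1$. It enters $[0,T_0]$ in finite time and remains there. Inequality (15) now applies at all later times at which $a\le s_*$, so

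$$\liminf_{t\to\infty}a\ge s_*-L\varepsilon .$$

*Step 5: the overlaps.* For $\nu\ne1$, (11) eventually gives $|u_\nu|\le L\varepsilon T_0$. By (6) and $\delta\le\varepsilon T_0$,

$$\dot M_\nu=-M_\nu+O(\varepsilon T_0),$$

with a constant independent of $\nu$. This proves the second claim.

For the first claim, let

$$X=M_1-\sqrt\rho\,v\cdot M=M_1-\sqrt\rho\,a/\lambda .$$

In the equation for $X$ that follows from (6), the terms containing $D$ cancel, because $u_1=\sqrt\rho\,v\cdot u$. Also $|(B_\nu u_\nu^p)_\nu|\le L\varepsilon$, $|B_1u_1^p|\le L\varepsilon^2$ and $\delta\le\varepsilon^2$. Hence $\dot X=-X+O(\varepsilon^2)$.

Finally, $\sqrt\rho/\lambda=\varepsilon K/(\sigma C)$, so

$$\liminf_{t\to\infty}M_1\ge\varepsilon\,ks_*/\sigma-L\varepsilon^2 .$$

Dividing by $\sqrt{f(1-f)}$ gives the claim. The bound is positive once $\alpha_0$ is large enough. ∎

The proof also shows that $|M|\ge a/\lambda$ remains of order one, while each single overlap is $O(\alpha^{-1/2})$. The non-retrieved patterns are individually negligible, but together they sustain the retrieval state.

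### 3.3 The $\beta\to\infty$ Limit and the Optimal Kernel

Let $\varphi_f$ be the standard Gaussian density at its $f$-quantile. Among functions $0\le\psi\le1$ with $\mathbb E\psi(\eta)=f$, the quantity $\mathbb E[\eta\,\psi(\eta)]$ is maximized by a step function. Hence

$$\tau\gamma(\tau)=\mathbb E[\eta\,\phi(b_\tau+\tau\eta)]\le\varphi_f,\tag{16}$$

with equality for $\beta=\infty$.

In our notation, the critical capacity computed in [1] is $\alpha_c=\sigma^2\varphi_f^2/s_*^2$. At infinite gain, (8) becomes

$$k=\frac{\alpha_c}2,\qquad\Gamma_\infty=\frac{\sigma\varphi_f^2}{2s_*\sqrt{f(1-f)}}=\frac{\varphi_f}2\sqrt{\frac{\alpha_c}{f(1-f)}} .$$

So $\alpha_c$ now fixes the rank of the kernel instead of the number of memories. For $f=1/2$ and $\sigma=1$ we get $\Gamma_\infty=1/(\pi\sqrt{2e})\simeq0.137$. No other admissible kernel improves on this constant.

**Theorem 2.** *Consider binary neurons with any gain, and any admissible kernel with fixed $\Lambda$. Let $C$ be large and $1\le\alpha\le C^{1/2}$. For every initial state as in Section 2.1 and every $\mu$,*

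$$\limsup_{t\to\infty}\frac1t\int_0^tm_\mu(t')\,dt'\le\frac{\Gamma_\infty}{\sqrt\alpha}+\frac L\alpha .$$

*Proof.* For binary neurons $r^2=r$, so $s^2=s_*^2+O(\delta)$. By (6) and (16),

$$D^2(s_*^2+|u|^2)\le\varphi_f^2+L\varepsilon .$$

Equation (6) also gives

$$\frac d{dt}|M|^2\le-|M|^2+D^2|u|^2+L\varepsilon,\qquad\dot M_\mu\le-M_\mu+\sigma\varepsilon D|M|+L\varepsilon^2 .$$

Denote averages over $[t_0,t]$ by a bar, and omit boundary terms of order $1/t$. The first inequality gives $\overline{|M|^2}\le\overline{D^2|u|^2}+L\varepsilon$. Therefore

$$\overline{D|M|}\le\frac{\overline{s_*^2D^2+|M|^2}}{2s_*}\le\frac{\varphi_f^2}{2s_*}+L\varepsilon .$$

The second inequality gives $\overline{M_\mu}\le\sigma\varepsilon\varphi_f^2/(2s_*)+L\varepsilon^2$. Dividing by $\sqrt{f(1-f)}$ completes the proof. ∎

### 3.4 A Bound for Arbitrary Local Rules

We now drop the bilinear form (2), the sign constraint and the balance. For each $\mu$, run the network from an initial state of our choice, with i.i.d. pairs $(x_i,r_i(0))$ independent of the graph. Call $m_\mu^{(\mu)}(t)$ the limiting overlap of that run with pattern $\mu$.

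**Theorem 3.** *There is an absolute constant $L_0$ such that, for every local rule, both dynamics, and all $C,P,t$,*

$$\frac1P\sum_{\mu}m_\mu^{(\mu)}(t)\le e^{-t}+\frac{L_0}{f(1-f)}\sqrt{\frac{C+1}P}.$$

*Proof.* Perform the $P$ runs on the same tree, and condition on the $d$ subtrees feeding the root. The root's bits $\xi^\mu$ are independent of these subtrees.

Let $\mathcal W\subset\mathbb R^P$ be spanned by the constant vector and the $d$ vectors $(r_j^{(\mu)}(t))_\mu$ of input activities. Whatever the root's efficacies, its vector of fields $(h^{(\mu)})_\mu$ lies in $\mathcal W$.

Each superlevel set of $\mu\mapsto\phi(h^{(\mu)})$ has the form $\{\mu:\varpi_\mu>0\}$ with $\varpi\in\mathcal W$. The family $\mathcal F$ of these sets has Vapnik–Chervonenkis dimension at most $d+1$. Integrating over the levels gives

$$\sum_\mu(\xi^\mu-f)\,\phi(h^{(\mu)})\le\max_{J\in\mathcal F}\sum_{\mu\in J}(\xi^\mu-f).$$

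For independent random signs and a family of dimension at most $n$, Dudley's bound states that the expected maximum of such sums is $O(\sqrt{nP})$, with an absolute constant [17, §8.3]. By symmetrization, the right-hand side above has conditional mean at most $L_0\sqrt{(d+1)P}$.

We have $\mathbb E\sqrt{d+1}\le\sqrt{C+1}$ and $m_\mu^{(\mu)}(0)\le1$. Integrating (3) gives the claim. ∎

## Conclusions

We have shown that the critical capacity of the balanced inhibitory network of [1] comes from its learning rule. With a normalized Hebbian term of rank proportional to $C$, and for large $C$, the network selectively retrieves up to $C^{8/7}$ random patterns from weak cues. Retrieval is partial, with overlap of order $\alpha^{-1/2}$, and no local rule improves this order. For binary neurons at infinite gain and $\alpha_0\le\alpha\le C^{1/7}$, the best long-time average overlap among admissible kernels with fixed $\Lambda\ge2/\sqrt k$ is

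$$m=\frac{\varphi_f}{2\sqrt{f(1-f)}}\sqrt{\frac{\alpha_c}\alpha}+O\Big(\frac1\alpha\Big).$$

Several points remain open. Our statements concern the overlaps after the limit $N\to\infty$. We have not proved that single neurons reach fixed points, nor estimated the lifetime of a memory at finite $N$. We have not computed $\alpha_0$ and $C_0$, and the exponent $8/7$ is not optimized. Finally, the rule requires each neuron to keep $K$ linear traces of its past activity during learning. It would be interesting to know whether a rule with shorter traces can achieve the same overlap.
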